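# A short optimality proof for a corrected residual correlation rule in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brunel-Piccinini and Larramendy-Valverde (2004) state that a kernel regression bandwidth minimizing the absolute lag-one autocovariance of the leave-one-out residuals is almost surely asymptotically optimal. As printed, this statement is false. We give a short, self-contained proof of a corrected statement, in which the absolute value is dropped and the two deleted observations are exchanged, as they are in the authors' own calculation. The assumptions are theirs: an equispaced design, i.i.d. errors with all moments, a smooth regression function $m$, a smooth symmetric kernel with compact support, and polynomially many bandwidths of order $n^{-1/5}$. We also prove the printed statement when $m(0)\ne0$ or $m(1)\ne0$. When $m(0)=m(1)=0$, we show that it fails for nonnegative kernels maximal at the origin and asymptotically dense grids.

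*AMS Subject Classification:* Primary 62G08.

*Key words and phrases:* Kernel regression, bandwidth selection, residual autocovariance, asymptotic optimality, quadratic forms.

## 1 Introduction

Consider the fixed design model
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,$$
with i.i.d. centred errors of variance $\sigma^2>0$. The estimate of Priestley and Chao (1972) and its average squared error are
$$\hat m_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-x_i}h\Big)Y_i,\qquad d_A(h)=\frac1n\sum_{j=1}^n\big(\hat m_h(x_j)-m(x_j)\big)^2. \tag{1}$$
A bandwidth $\hat h_n$ chosen in a set $H_n$ is *asymptotically optimal* if
$$\frac{d_A(\hat h_n)}{\min_{h\in H_n}d_A(h)}\longrightarrow1\quad\text{a.s.}\tag{2}$$

Optimality results for unbiased risk estimation and cross-validation are due to Rice (1984), Härdle and Marron (1985) and Li (1987), among others. Altman (1990) studied the bias of residual autocovariances, and Braun and Rousson (2000) proposed selecting $h$ through the Box–Pierce statistic of the residuals. Brunel-Piccinini and Larramendy-Valverde (2004), hereafter BL, use lag one alone. Their Theorem 1 asserts (2) for the minimizer of the absolute autocovariance.

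That theorem cannot be proved literally, because it has counterexamples, including the first regression curve of BL's simulation study. Our Theorem 1 proves (2), under all the conditions allowed by BL, for the criterion that their argument actually treats. Our Theorem 2 deals with the printed rule. It is optimal if $m(0)\ne0$ or $m(1)\ne0$. Otherwise it is not, provided that $0\le K\le K(0)$ and the grids become dense in a nondegenerate range.

The only earlier argument we know for this criterion is that of BL. It splits the main remainder into five terms and uses three lemmas on kernel sums and bias, the inequalities of Whittle (1960), and a quoted equivalence between $d_A$ and the mean integrated squared error. Two observations shorten the proof.

- Deleting an observation, or moving to the next design point, changes the estimation error by $O(1/(nh))$. The root mean squared error is at least of order $(nh)^{-1/2}$, so the Cauchy–Schwarz inequality disposes of the main remainder.
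- What is left consists of two scalar products of the noise with affine functions of the noise. One moment bound, proved here in a few lines, controls both.

The proof of Theorem 1 therefore needs no bias expansion, no integrated error and no second derivative of $m$.

The general scheme is classical: compare the loss with its exact expectation, using high moments and a union bound. Li (1987) is the closest model. The moment bound is a form of Whittle's, and we derive it from a martingale inequality of Rio (2009).

Section 2 defines the rules. Section 3 proves optimality of the corrected rule, and Section 4 examines the printed one. Appendix A contains the moment bound and a risk calculation used only for the negative result.

## 2 The bandwidth selection rule

As in BL, one further observation $Y_{n+1}$ is available. For this purpose $m$ is continued beyond $1$ as a Lipschitz function. Let $\hat m_h^j$ be the estimate (1) with the term $i=j$, if present, removed.

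The rule printed in BL minimizes $|\hat\gamma_1(h)|$, where
$$\hat\gamma_1(h)=\frac1n\sum_{j=1}^n\big[Y_j-\hat m_h^{j}(x_j)\big]\big[Y_{j+1}-\hat m_h^{j+1}(x_{j+1})\big].\tag{3}$$
Their proof departs from this rule in two places.

First, their decomposition and their Lemmas 1 and 2 concern the different statistic
$$\tilde\gamma_1(h)=\frac1n\sum_{j=1}^n\big[Y_j-\hat m_h^{j+1}(x_j)\big]\big[Y_{j+1}-\hat m_h^{j}(x_{j+1})\big].\tag{4}$$

Second, they subtract
$$S_n=\frac1n\sum_{j=1}^n\varepsilon_j\varepsilon_{j+1}$$
inside the absolute value, on the ground that it does not depend on $h$. Subtracting a constant preserves the minimizers of a function, but not those of its absolute value. Here the constant has order $n^{-1/2}$ and can be much larger than $d_A$.

Their argument thus addresses the minimizer of the unobservable quantity $|\tilde\gamma_1-S_n|$. We shall see that, almost surely for large $n$, this is the same as the following rule:

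> *Take for $\tilde h_n$ a minimizer of $\tilde\gamma_1(h)$ over $H_n$.*

For every rule, ties may be broken in any measurable way.

## 3 Asymptotic optimality of the corrected criterion

### 3.1 Notations and Assumptions

The assumptions are those of BL.

**(A₁)** $H_n$ is a nonempty finite subset of $[\alpha n^{-1/5},\beta n^{-1/5}]$, with $0<\alpha\le\beta$, and $\sharp H_n=O(n^\rho)$ for some $\rho>0$.

**(A₂)** The errors have finite moments of all orders.

**(A₃)** $K$ is symmetric, has integral one, vanishes outside $[-1/2,1/2]$ and is continuously differentiable on that interval.

**(A₄)** $m$ has a bounded second derivative on $[0,1]$.

Throughout, $n$ is large, $h\in[\alpha n^{-1/5},\beta n^{-1/5}]$, $N=nh$, and $p\ge2$ is an even integer. Positive constants $c,C$ may depend on $p$ and on the model, but not on $n$, $h$ or the index $j$. The symbols $O$ and $o$ are uniform in $h$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

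A compactly supported function $f$ of total variation $\mathrm{TV}(f)$ satisfies
$$\Big|\frac1N\sum_{k\in\mathbb Z}f(k/N)-\int f\Big|\le\frac{\mathrm{TV}(f)}N.\tag{5}$$
Put $w_k=K(k/N)/N$ and $\kappa=\int K^2$. Since $K$ has bounded variation,
$$\max_k|w_k|+\sum_k|w_{k+1}-w_k|\le\frac CN,\qquad\sum_k|w_k|\le C,\qquad N\sum_kw_k^2\to\kappa>0.\tag{6}$$

Let $e_j=\hat m_h(x_j)-m(x_j)$ for $j\le n$. Then $e=b+W\varepsilon$, where $b=\mathbb Ee$ and $W=(w_{j-i})_{j,i\le n}$. The operator norm of $W$ is at most $\sum|w_k|\le C$.

Set $r=\mathbb E|e|^2$ and $R(h)=r/n=\mathbb E\,d_A(h)$. As $w_k=0$ for $|k|>N/2$,
$$r=|b|^2+\sigma^2\sum_k(n-|k|)w_k^2=|b|^2+(1+o(1))\frac{\sigma^2\kappa}h\ \ge\ \frac ch.\tag{7}$$

We treat the two statistics together and let $\gamma$ denote either one. Write the two brackets in (3) or (4) as $\varepsilon_j-u_j$ and $\varepsilon_{j+1}-v_j$. Thus $u_j$ and $v_j$ are the errors of the relevant leave-one-out estimates at $x_j$ and $x_{j+1}$. Expanding the product gives
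$$n(\gamma-S_n)=\langle u,v\rangle-T,\qquad T=\sum_{j=1}^n(\varepsilon_jv_j+\varepsilon_{j+1}u_j).\tag{8}$$
Finally, put $D=|u-e|+|v-e|$.

### 3.2 Optimality result

**Theorem 1.** *Assume* (A₁–A₄). *Almost surely, uniformly in $h\in H_n$,*
$$d_A(h)=(1+o(1))R(h),\tag{9}$$
$$\tilde\gamma_1(h)=S_n+(1+o(1))\,d_A(h),\tag{10}$$
$$\hat\gamma_1(h)=S_n+(1+o(1))\,d_A(h)-\frac{2\sigma^2K(0)}{nh}.\tag{11}$$
*Consequently $\tilde h_n$ is asymptotically optimal in the sense of* (2), *and so is any minimizer of $|\tilde\gamma_1-S_n|$.*

**Lemma 1.** *Under* (A₁–A₄), $\ \|D^2\|_p\le Cr/N$.

**Lemma 2.** *Under* (A₁–A₄), $\ \big\||e|^2-r\big\|_p+\|T-\mathbb ET\|_p\le C\sqrt r$.

**Proof of Theorem 1.** By the two lemmas and (7), the variable
$$Z(h)=\frac{\big||e|^2-r\big|+|T-\mathbb ET|+D^2}{r}$$
satisfies $\|Z(h)\|_p\le C(r^{-1/2}+N^{-1})\le Cn^{-1/10}$. Hence, for each $\delta>0$,
$$\mathbb P\Big(\max_{h\in H_n}Z(h)>\delta\Big)\le C\delta^{-p}n^{\rho-p/10}.$$
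This is summable for $p>10(\rho+1)$, so $\max_{H_n}Z\to0$ a.s. by the Borel–Cantelli lemma. In particular (9) holds.

By the Cauchy–Schwarz inequality,
$$\big|\langle u,v\rangle-|e|^2\big|\le D|e|+D^2=o(r),$$
so that (8) becomes
$$\gamma=S_n+(1+o(1))\,d_A-\mathbb ET/n.$$

For $\tilde\gamma_1$, the variable $v_j$ does not involve $\varepsilon_j$, and $u_j$ does not involve $\varepsilon_{j+1}$. Thus $\mathbb ET=0$, which is (10).

For $\hat\gamma_1$, we have $\mathbb E\,\varepsilon_jv_j=\sigma^2w_1$ for $j\le n$ and $\mathbb E\,\varepsilon_{j+1}u_j=\sigma^2w_1\mathbf 1_{j<n}$. Thus $\mathbb ET/n=2\sigma^2K(0)/N+o(1/N)$. This gives (11), since $1/N=O(R)$ by (7).

Now let $\eta_n\to0$ bound the $o(1)$ in (10). For every $h\in H_n$,
$$(1-\eta_n)\,d_A(\tilde h_n)\le\tilde\gamma_1(\tilde h_n)-S_n\le\tilde\gamma_1(h)-S_n\le(1+\eta_n)\,d_A(h),$$
which proves (2). Once $\eta_n<1$, the function $\tilde\gamma_1-S_n$ is nonnegative on $H_n$. Then $|\tilde\gamma_1-S_n|$ and $\tilde\gamma_1$ have the same minimizers. □

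**Proof of Lemma 1.** The difference $u_j-e_j$ is minus the deleted term. The difference $v_j-e_j$ equals
$$\sum_{i=1}^n(w_{j+1-i}-w_{j-i})Y_i-\big(m(x_{j+1})-m(x_j)\big)$$
minus the deleted term. By (6), each is a linear combination of the $Y_i$ with total absolute weight at most $C/N$, plus a constant of size $O(1/n)$.

Since $\|Y_i\|_{2p}\le C$, both differences have $L^{2p}$ norm at most $C/N$. By the triangle inequality and (7),
$$\|D^2\|_p\le2\sum_{j=1}^n\big(\|u_j-e_j\|_{2p}^2+\|v_j-e_j\|_{2p}^2\big)\le\frac{Cn}{N^2}\le\frac{Cr}N.\qquad\square$$

**Proof of Lemma 2.** Lemma 3 in Appendix A shows that, if the vector $X$ is an affine function of $\varepsilon$, then
$$\big\|\langle\varepsilon,X\rangle-\mathbb E\langle\varepsilon,X\rangle\big\|_p^2\le C\,\mathbb E|X|^2.$$
We apply this twice.

First, $|e|^2-|b|^2=\langle e-b,e+b\rangle=\langle\varepsilon,X\rangle$ with $X=W^{\top}(e+b)$. Here $\mathbb E|X|^2\le C(r+|b|^2)\le Cr$.

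Second, $T=\langle\varepsilon,X\rangle$ in $\mathbb R^{n+1}$ with $X=(v,0)+(0,u)$. Here $|X|\le2|e|+D$, so $\mathbb E|X|^2\le Cr$ by Lemma 1. □

**Remark 1.** Of (A₄), the proof uses only that $m$ is Lipschitz. One may also include $Y_{n+1}$ in the leave-one-out sums. This adds one term of weight $O(1/N)$ in Lemma 1 and removes the indicator $\mathbf 1_{j<n}$ above, and the conclusions are unchanged.

## 4 Study of the printed rule

Nothing in this section is needed for Theorem 1. The behaviour of the printed rule depends on whether the boundary bias makes $d_A$ larger than $S_n$.

**Theorem 2.** *Assume* (A₁–A₄), *and let $\hat h_n$ minimize $|\gamma|$ over $H_n$, where $\gamma$ is either $\hat\gamma_1$ or $\tilde\gamma_1$.*

*(i) If $m(0)\ne0$ or $m(1)\ne0$, then $\hat h_n$ satisfies* (2).

*(ii) Suppose that $m(0)=m(1)=0$, that $0\le K\le K(0)$, that $\alpha<\beta$, and that $n^{1/5}H_n$ converges to $[\alpha,\beta]$ in Hausdorff distance. Then there is $c>0$ such that*
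$$\liminf_{n\to\infty}\ \mathbb P\Big(d_A(\hat h_n)\ge(1+c)\min_{h\in H_n}d_A(h)\Big)\ge\frac12.$$
*In particular* (2) *fails, even in probability.*

**Proof of (i).** Suppose $m(0)\ne0$; the other endpoint is treated in the same way. Symmetry of $K$, (5) and (6) give $\sum_{k<j}w_k=\frac12+O(j/N)$ for $j\ge1$. Hence, for $1\le j\le N$,
$$b_j=m(0)\Big(\sum_{k<j}w_k-1\Big)+O(h)=-\frac{m(0)}2+O\Big(h+\frac jN\Big).$$
So $|b_j|\ge|m(0)|/4$ for $j\le cN$, and therefore $R(h)\ge cn^{-1/5}$.

Inequality (12) of Appendix A gives $\|S_n\|_p\le Cn^{-1/2}$. By Markov's inequality with $p=6$ and the Borel–Cantelli lemma, $S_n=O(n^{-1/4})$ a.s. Thus both $S_n$ and $1/N$ are $o(R)$, and (9)–(11) yield $|\gamma|=(1+o(1))d_A$ uniformly. This implies (2), as in the proof of Theorem 1.

**Proof of (ii).** Write $h=tn^{-1/5}$ and $\hat t=n^{1/5}\hat h_n$. By Lemma 4, $R(h)/a_n\to\varphi(t)$ uniformly on $[\alpha,\beta]$, where either

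- $a_n=n^{-3/5}$ and $\varphi(t)=Bt^3$ with $B>0$, or
- $a_n=n^{-4/5}$ and $\varphi(t)=Bt^4+\sigma^2\kappa/t$ with $B\ge0$.

In both cases $\varphi$ is positive and strictly convex, so it has a unique minimizer $t^\star$ on $[\alpha,\beta]$. By Theorem 1, almost surely and uniformly on $H_n$,
$$\frac{d_A(h)}{a_n}=\varphi(t)+o(1),\qquad\frac{\gamma(h)-S_n}{a_n}=\psi(t)+o(1).$$
Here $\psi=\varphi$, except for $\gamma=\hat\gamma_1$ in the second case, where
$$\psi(t)=Bt^4-\frac{\sigma^2(2K(0)-\kappa)}t.$$
This last function is strictly increasing, because $0<\kappa\le K(0)$. So $\psi$ is never constant.

The variables $\varepsilon_j\varepsilon_{j+1}$ are stationary, 1-dependent, centred and uncorrelated, and they have all moments. The central limit theorem of Hoeffding and Robbins (1948) gives $\sqrt n\,S_n\Rightarrow\mathcal N(0,\sigma^4)$. Since $a_n=o(n^{-1/2})$, each of the events
$$E_n^+=\{\gamma>0\text{ on all of }H_n\},\qquad E_n^-=\{\gamma<0\text{ on all of }H_n\}$$
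has probability tending to $1/2$.

On $E_n^+$ the rule minimizes $\gamma$, while on $E_n^-$ it *maximizes* $\gamma$. As the grids become dense, $\psi(\hat t)=\min\psi+o(1)$ on $E_n^+$ and $\psi(\hat t)=\max\psi+o(1)$ on $E_n^-$.

At least one of these two extreme values differs from $\psi(t^\star)$. On the corresponding event, outside a set of probability $o(1)$, continuity of $\psi$ keeps $\hat t$ at a fixed positive distance from $t^\star$. The ratio in (2) equals $\varphi(\hat t)/\varphi(t^\star)+o(1)$, so on that event it exceeds $1+c$ for some fixed $c>0$. □

**Remark 2.** For a concrete counterexample to the printed theorem, take BL's Model A, $m(x)=16x^2(1-x)^2$. Use Gaussian errors, the kernel $K(s)=\frac{15}8(1-4s^2)_+^2$, and $n+1$ equally spaced bandwidths from $\alpha n^{-1/5}$ to $\beta n^{-1/5}$. Choose $\alpha$ and $\beta$ so that $t^\star$ is an interior point.

This example also shows that neither correction suffices alone. Exchanging the deleted observations but keeping the absolute value fails by Theorem 2(ii). Dropping the absolute value but keeping (3) also fails. Indeed $\psi$ is then increasing, so $n^{1/5}$ times the minimizer of $\hat\gamma_1$ tends almost surely to $\alpha\ne t^\star$.

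## 5 Appendix A: Technical Lemmas

Inequality (12) below is due to Rio (2009). The second-derivative argument is the standard one for smooth norms; see Pinelis (1994) and Dedecker and Merlevède (2014). Inequality (13) combines the bounds of Whittle (1960) for linear and quadratic forms.

**Lemma 3.** *Let $p\ge2$ be an even integer.*

*(i) Martingale differences $\xi_1,\dots,\xi_q$ in $L^p$ satisfy*
$$\Big\|\sum_j\xi_j\Big\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2.\tag{12}$$

*(ii) Assume* (A₂). *Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_q)$ and $X_j=a_j+\sum_{i\le q}a_{ji}\varepsilon_i$ for $j\le q$, with deterministic coefficients. Then*
$$\big\|\langle\varepsilon,X\rangle-\mathbb E\langle\varepsilon,X\rangle\big\|_p^2\le C\,\mathbb E|X|^2,\tag{13}$$
*where $C$ depends only on $p$ and the law of the errors.*

**Proof.** (i) By induction, it suffices to show that $\|U+\xi\|_p^2\le\|U\|_p^2+(p-1)\|\xi\|_p^2$ when $\mathbb E(\xi\mid U)=0$. We may assume $\|U\|_p>0$.

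The polynomial $F(t)=\mathbb E(U+t\xi)^p$ is positive by Jensen's inequality, and $F'(0)=0$. Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|\xi\|_p^2$. Since $2/p\le1$,
$$(F^{2/p})''\le\frac2p\,F^{2/p-1}F''\le2(p-1)\|\xi\|_p^2.$$
Integrating twice from $0$ to $1$ proves the claim.

(ii) The centred variable is the sum of the martingale differences
$$\xi_j=a_{jj}(\varepsilon_j^2-\sigma^2)+\varepsilon_j\Big(a_j+\sum_{i<j}(a_{ij}+a_{ji})\varepsilon_i\Big).$$
The factor $\varepsilon_j$ is independent of the bracket it multiplies. Applying (12) to the inner sum gives
$$\|\xi_j\|_p^2\le C\Big(a_{jj}^2+a_j^2+\sum_{i<j}(a_{ij}^2+a_{ji}^2)\Big).$$
A second application of (12) bounds the left side of (13) by $C\big(\sum_j a_j^2+\sum_{i,j}a_{ji}^2\big)$. Finally, $\mathbb E|X|^2=\sum_j a_j^2+\sigma^2\sum_{i,j}a_{ji}^2$. □

The next lemma is the usual bias calculation with the boundary strips included. It is used only for Theorem 2(ii) and Remark 2.

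**Lemma 4.** *Assume* (A₃), (A₄), *$K\ge0$ and $m(0)=m(1)=0$. Let $h=tn^{-1/5}$. Uniformly in $t\in[\alpha,\beta]$:*

*(i) if $m'(0)\ne0$ or $m'(1)\ne0$, then $n^{3/5}R(h)\to Bt^3$ for some $B>0$;*

*(ii) otherwise, $n^{4/5}R(h)\to Bt^4+\sigma^2\kappa/t$ for some $B\ge0$.*

**Proof.** By (7), it suffices to evaluate $|b|^2/n$. Let $\bar m$ equal $m$ on $[0,1]$ and zero elsewhere. It is Lipschitz on $\mathbb R$. Put
$$g_h(x)=\int K(z)\,\bar m(x-hz)\,dz-\bar m(x).$$
By (5), $b_j=g_h(x_j)+O(1/N)$. Moreover $g_h$ is Lipschitz uniformly in $h$. Therefore
$$\frac{|b|}{\sqrt n}=\Big(\int_0^1g_h^2\Big)^{1/2}+O(1/N),\qquad\text{where }1/N=o(h^2).$$

*Interior.* Let $\mu=\int z^2K(z)\,dz$. Taylor's formula gives $|g_h|\le Ch^2$ on $[h/2,1-h/2]$, and $g_h(x)/h^2\to\mu\,m''(x)/2$ for each $x\in(0,1)$. By dominated convergence, this interval contributes
$$\Big(\frac{\mu^2}4\int_0^1(m'')^2+o(1)\Big)h^4$$
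to $\int_0^1g_h^2$.

*Boundary.* Near zero, $\bar m(y)=m'(0)y_++O(y^2)$. Using $(s-z)_+=s-z+(z-s)_+$ and the symmetry of $K$, we obtain, for $0\le s\le1/2$,
$$g_h(sh)=h\,m'(0)\,G(s)+O(h^2),\qquad G(s)=\int(z-s)_+K(z)\,dz.$$
The function $G$ is continuous and $G(0)>0$. The strip $[0,h/2]$ thus contributes $h^3m'(0)^2\int_0^{1/2}G^2+O(h^4)$ in general, and $O(h^5)$ if $m'(0)=0$. The strip at $1$ behaves in the same way.

Adding the three contributions and the variance term $(1+o(1))\sigma^2\kappa/(nh)$ proves both statements. □

## References

ALTMAN, N. S., 1990. Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.*, 85, 749–759.

BRAUN, W. J., ROUSSON, V., 2000. An autocorrelation criterion for bandwidth selection in nonparametric regression. *J. Statist. Comput. Simul.*, 68, 89–101.

BRUNEL-PICCININI, E., LARRAMENDY-VALVERDE, I., 2004. Residual correlation as a bandwidth selection rule in nonparametric regression. Preprint dated January 7, 2004.

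DEDECKER, J., MERLEVÈDE, F., 2014. Moment bounds for dependent sequences in smooth Banach spaces. arXiv:1404.0563.

HÄRDLE, W., MARRON, J. S., 1985. Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, 13, 1465–1481.

HOEFFDING, W., ROBBINS, H., 1948. The central limit theorem for dependent random variables. *Duke Math. J.*, 15, 773–780.

LI, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15, 958–975.

PINELIS, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1679–1706.

PRIESTLEY, M. B., CHAO, M. T., 1972. Nonparametric function fitting. *J. Roy. Statist. Soc. Ser. B*, 34, 385–392.

RICE, J., 1984. Bandwidth choice for nonparametric regression. *Ann. Statist.*, 12, 1215–1230.

RIO, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 146–163.

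WHITTLE, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, 5, 302–305.
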